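# Nonconvergence of Sample-and-Hold Cost-Increment Descent on Every Fine Partition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We examine the sample-and-hold form of exact cost-increment descent for controlled evolution equations. This scheme has been claimed to be monotone, and hence convergent in cost, on fine partitions. We construct a time-invariant transport problem with finitely many actuators, bounded controls and a nonconvex quadratic cost on which it fails for *every* sufficiently fine partition and *every* finite-difference step. From the zero control, the exact method reaches a global minimizer in one step. From every control near zero, the sampled costs oscillate forever over almost the whole range of extremal costs. Conversely, for smooth semilinear problems with a positive control penalty, we bound the total rise of the cost, in the limit of fine discretization, by the length of the longest interval of extremal costs. The example shows that the constant in this bound is optimal. The bound is zero for finite-dimensional time-invariant linear systems with analytic terminal cost.

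## I. INTRODUCTION

Exact increment formulas give descent methods that need no line search. For convex linear-quadratic problems, convergence theorems for such methods are available [2]. Chertovskih, Pogodaev, Staritsyn and Aguiar [1] extend the construction to semilinear equations on Banach spaces and implement it by a sample-and-hold rule. They state that, for a fine partition and a small finite-difference step, the resulting costs are nonincreasing and therefore converge [1, Sec. III-A]. Their argument is that one sampled step approximates one exact step. This paper asks what survives when the same partition is used for all iterations.

The closest results concern perturbed gradient methods. Tadić and Doucet [3] show that a bias of size $\delta$ makes the values of a $p$-times differentiable function on $\mathbb R^n$, $p>n$, oscillate by $O(\delta^{(p-n)/(p-1)})$ along bounded orbits. With less smoothness, functions of Whitney's type [4] allow suitably chosen small perturbations to produce recurrence [5]. Ríos-Zertuche [6] uses such a function to make the values of the subgradient method diverge. In those examples, the perturbations or steps are designed together with the orbit. Here the algorithm dictates the perturbation, the cost is quadratic, and one problem defeats all fine partitions from an open set of initial controls.

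Section II recalls the problem and the scheme. Section III presents the counterexample, which is the main contribution, and then a matching upper bound. The appendix contains the proofs. They borrow three ideas: obtaining Whitney functions from Assouad's embedding [7], [8], the Fourier representation by squared ramps [9], and the level-crossing argument of stochastic approximation [10].

## II. Problem Setting and Descent Schemes

### A. Notation & Standing Assumptions

Let $X$ be a Banach space, $I\doteq[0,T]$, $\alpha>0$, $U\doteq\{\mathrm u\in\mathbb R^m:|\mathrm u|\le R\}$ and $\mathcal U\doteq L^\infty(I;U)$. Consider

$$
(\mathbf P)\qquad \inf_{u\in\mathcal U}\ \mathcal I[u]\doteq\ell(x^u_T)+\frac\alpha2\int_I|u|^2dt,\qquad \dot x_t=Ax_t+f_t(x_t)+G_t(x_t)u(t).
$$

The initial state $x_0$ is given, $A$ generates a $C_0$ semigroup $(S_t)$, and solutions are mild. We write $\Phi^u_{s,t}$ for the flow and $\Pi$ for the projection onto $U$.

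We collect the hypotheses of [1] as $(\mathbf H)$:

- $G_t(\mathrm x)\mathrm u=\sum_{j=1}^m(\mathrm u^Tg^j_t(\mathrm x))h^j$, with $h^j\in X$.
- $f$ and $g^j$ are measurable in $t$. They are Lipschitz in $\mathrm x$ and bounded at $\mathrm x=0$, uniformly in $t$.
- $f_t$ and $G_t$ are $C^1$. Their derivatives are measurable in $t$, and uniformly bounded and Lipschitz in $\mathrm x$.
- $\ell$ is $C^1$ and Lipschitz on bounded sets.

Let $\mathcal B$ be the class of compactly supported real functions with
$$\|W\|_{\mathcal B}\doteq\int(1+|\xi|)^3|\widehat W(\xi)|\,d\xi<\infty .$$
Such functions are $C^3$. For even $n$ we identify $\mathbb R^n$ with $\mathbb C^{n/2}$. Finally, $s_\pm\doteq\max\{\pm s,0\}$.

### B. Exact and Sampled Steps

For a baseline $\bar u$, put $\bar p_t\doteq\ell\circ\Phi^{\bar u}_{t,T}$ and $\sigma^{\bar u}_t(\mathrm x)\doteq G_t(\mathrm x)'D\bar p_t(\mathrm x)$. Under $(\mathbf H)$, the increment formula [1, Prop. 1] reads

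$$
\mathcal I[u]-\mathcal I[\bar u]=\int_I\Big(\frac\alpha2\big(|u|^2-|\bar u|^2\big)+(u-\bar u)\cdot\sigma^{\bar u}_t(x^u_t)\Big)dt. \tag{1}
$$

An *exact step* from $\bar u$ is a control satisfying $u(t)=\Pi(-\alpha^{-1}\sigma_t^{\bar u}(x^u_t))$ a.e. A control that is an exact step from itself is a Pontryagin *extremal*. Let $\mathcal C$ be the set of costs of extremals.

Fix $\varepsilon>0$ and a partition $\mathcal P=\{0=t_0<\dots<t_N=T\}$ of mesh $|\mathcal P|$. The *sampled step* [1, Alg. 1] is

$$
u(t)=\Pi\Big(-\frac1\alpha\sum_{j}\frac{\bar p_t(x^u_{t_k}+\varepsilon h^j)-\bar p_t(x^u_{t_k})}{\varepsilon}\,g^j_t(x^u_{t_k})\Big),\quad t\in[t_k,t_{k+1}). \tag{2}
$$

Repeating it produces $u^0,u^1,\dots$ Rule (2) freezes only the state. In the *piecewise-constant variant*, its value at $t=t_k$ is used on the whole cell.

Literal monotonicity fails for a trivial reason. If $\dot x=u$, $x_0=0$ and $\ell=x^2/2$, then (2) moves the unique minimizer $u^0=0$. The substantial question is whether the *total rise*

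$$
\mathcal R(\mathcal P,\varepsilon)\doteq\sup_{u^0\in\mathcal U}\ \sup_{i\le i'}\big(\mathcal I[u^{i'}]-\mathcal I[u^i]\big)
$$

tends to zero with $|\mathcal P|$ and $\varepsilon$.

## III. Persistent Oscillation and a Sharp Bound on the Rise

By a *transport problem* we mean $(\mathbf P)$ with $X=C(\mathbb T^1)$, $\alpha=R=1$,

$$
\partial_tx+\nu\,\partial_\theta x=\sum_{j=1}^mu_j(t)h^j(\theta),\qquad x_0=0,
$$

and with $\ell$ a quadratic polynomial, not necessarily convex, in finitely many point values of $x_T$. The $g^j$ are the coordinate vectors. Every transport problem satisfies $(\mathbf H)$.

**Theorem 1.** *For every $\vartheta\in(0,1/2)$ there is a transport problem with the following properties.*

1. *The optimal value is $0$, and $\mathcal C\subset[0,1]$. The exact step from the zero control is optimal.*
2. *There are $h_0>0$ and a weak\* neighborhood $\mathcal N\subset\mathcal U$ of zero, containing an optimal control, such that the iterates of (2) satisfy*
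$$\liminf_{i\to\infty}\mathcal I[u^i]\le\vartheta,\qquad\limsup_{i\to\infty}\mathcal I[u^i]\ge1-\vartheta$$
*for every partition with $|\mathcal P|\le h_0$, every $\varepsilon>0$ and every $u^0\in\mathcal N$.*
3. *On uniform partitions, item 2 also holds for the piecewise-constant variant.*

### A. Construction via Perturbed Gradient Steps

The first ingredient uses saturation of the control to make the exact method simulate gradient descent on any $W\in\mathcal B$. Sampling then adds a small spiral drift.

**Proposition 1.** *For each even $n$ there is $\lambda=-\lambda_1+\mathrm i\lambda_2$, with $\lambda_1,\lambda_2>0$, for which the following holds. Let $W\in\mathcal B$ be supported in $\{w\in\mathbb R^n:|w|\le R_0\}$, and let $\Lambda$ be a positive diagonal matrix on $\mathbb C^{n/2}$. For all sufficiently small $\mu>0$ and every $|w_0|\le R_0$, there are a transport problem and a weak\* continuous affine map $u\mapsto w[u]\in\mathbb R^n$, with $w[0]=w_0$, such that:*

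1. *$\mathcal I[u]\ge W(w[u])$ on $\mathcal U$, with equality at extremals.*
2. *If $\bar w\doteq w[\bar u]$ satisfies $|\bar w|\le R_0$, the exact step from $\bar u$ has output $w[u]=\bar w-\mu\nabla W(\bar w)$ and cost $W(\bar w)-\frac\mu2|\nabla W(\bar w)|^2$.*
3. *For such $\bar u$, the sampled step has the same cost up to $o(1)$, and*
$$w[u]=\bar w-\mu\nabla W(\bar w)+\delta\big(\lambda\Lambda\bar w+o(1)\big).$$
*Here $\delta=\delta(\mathcal P)>0$. Both $\delta$ and the terms $o(1)$ tend to zero with $|\mathcal P|$, uniformly in $\bar u$ and $\varepsilon$. The same holds for the piecewise-constant variant on uniform partitions.*

The second ingredient is a single function on which every small drift of this form causes large oscillations.

**Proposition 2.** *For every $\vartheta\in(0,1/2)$ there are $n,R_0,W,\Lambda$ as above, with $0\le W\le1$, having the following property. Given $\mu\in(0,1]$ and $\lambda_1,\lambda_2>0$, there are a zero $w_0$ of $W$, an open neighborhood $\mathcal O\subset\{|w|\le R_0\}$ of $w_0$, and $\delta_0>0$. If $0<\delta\le\delta_0$, $w^0\in\mathcal O$, and*

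$$
w^{i+1}=w^i-\mu\nabla W(w^i)+\delta(\lambda\Lambda w^i+e^i),\qquad|e^i|\le\delta_0, \tag{3}
$$

*holds whenever $|w^i|\le R_0$, then $|w^i|\le R_0$ for all $i$, and*
$$\liminf W(w^i)\le\vartheta/2,\qquad\limsup W(w^i)\ge1-\vartheta/2 .$$

The function $W$ contains a sequence of ever finer screws. The radial part of the drift selects a screw suited to $\delta$. The angular part turns it, and the screw carries the iterate along a curve of critical points on which $W$ is not constant. The selection can fail between consecutive screws, so we run several copies, tuned so that at most one fails.

*Proof of Theorem 1.* Take $n,R_0,W,\Lambda$ from Proposition 2 and $\lambda$ from Proposition 1. Choose $\mu\le1$ admissible in Proposition 1 with $\mu\sup|\nabla W|^2\le\vartheta/2$. Then take $w_0,\mathcal O,\delta_0$ from Proposition 2 and build the transport problem.

Since $0\le W\le1$ and $W(w_0)=0$, item 1 follows from items 1 and 2 of Proposition 1. The optimal control so obtained has output $w_0$. Put $\mathcal N\doteq\{u:w[u]\in\mathcal O\}$. On fine partitions, $w^i\doteq w[u^i]$ obeys (3), and $|\mathcal I[u^{i+1}]-W(w^i)|\le\vartheta/2$. Proposition 2 gives items 2 and 3. ∎

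### B. What Remains of Monotonicity

Let $\Delta$ be the supremum of the lengths of intervals contained in $\mathcal C$.

**Theorem 2.** *Under $(\mathbf H)$, with $\alpha>0$, the scheme (2) satisfies*
$$\limsup_{|\mathcal P|,\,\varepsilon\to0}\mathcal R(\mathcal P,\varepsilon)\le\Delta .$$

In Theorem 1 we have $\Delta\le1$, while $\mathcal R\ge1-2\vartheta$ on every fine partition. Hence $\Delta$ cannot be replaced by $c\Delta$ with any $c<1$, even if the upper limit is replaced by the lower limit.

**Corollary 1.** *Assume also that $f=0$ and $G$ is constant. Then $\mathcal R(\mathcal P,\varepsilon)\to0$ as $|\mathcal P|,\varepsilon\to0$ in each of the following cases:*

1. *$\ell$ is convex.*
2. *$\ell$ is quadratic and every extremal satisfies $|u|<R$ a.e.*
3. *$\dim X<\infty$ and $\ell$ is real analytic.*

Thus, among time-invariant linear systems with quadratic cost, Theorem 1 needs all three of its features: nonconvexity, an active control bound, and an infinite-dimensional state.

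## IV. CONCLUSION

The monotonicity and convergence asserted for the sampled scheme in [1] can fail by an amount that no refinement reduces. Its optimal general bound is $\Delta$. The increment formula and the monotonicity of the exact step are unaffected.

The example has many rough actuators and a long horizon, and its oscillations slow down as the mesh shrinks. We do not know whether the same failure occurs for a parabolic equation with quadratic cost.

## Appendix: Proofs of the Main Statements

Auxiliary notation is local to each subsection, and $C$ denotes constants that may change from line to line.

### A. Proof of Proposition 1

Take $m=n$ and define $H(\mathrm p)\doteq\max_{|\mathrm u|\le1}(\mathrm u\cdot\mathrm p-|\mathrm u|^2/2)$, so that $\nabla H=\Pi$.

**1) First phase.** We construct continuous functions $B(t)\in\mathbb R^{n\times n}$ and $a(t)\in\mathbb R^n$, supported in an interval $[0,T_1]$, such that

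$$
\Psi(w)\doteq\int_0^{T_1}H(B^Tw+a)\,dt=\frac{|w-w_0|^2}{2\mu}-W(w)+C_0\quad\text{for }|w|\le6R_0, \tag{4}
$$

with a constant $C_0$. The pair $(B,a)$ is a concatenation of three pieces, each vanishing at its endpoints. Write $\equiv$ for equality on $\{|w|\le6R_0\}$ modulo polynomials of degree at most two.

*Oscillating piece.* On $[0,1]$ take $a=0$ and $B=\beta\Lambda^{1/2}$, where
$$\beta(t)\doteq\beta_0\,t(1-t)\,e^{-\mathrm it^{-p}},\qquad p\doteq3n+3,$$
acts by complex multiplication and is zero outside $(0,1)$. Choose $\beta_0>0$ so small that $|B^Tw|\le1$ for $|w|\le6R_0$. This piece contributes a quadratic form to $\Psi$.

*Saturating piece.* Put $Q\doteq[-1,1]^n$ and $L\doteq6R_0\sqrt n$. Fourier inversion and the substitution $\omega=\xi/(1+|\xi|)$ give
$$W(w)=\int_Q\phi_\omega(\omega\cdot w)\,d\omega .$$
Each $\phi_\omega$ is a sinusoid or zero. Since $W\in\mathcal B$, its derivatives of orders $0$ to $3$ are bounded by an even integrable function $k(\omega)$. On $Q\times[-L,L]$ define the integrable density
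$$M(\omega,b)\doteq\phi'''_\omega(b)+k(\omega)+1\ge1 .$$

By Taylor's formula, $\frac12\int_{-L}^L\phi_\omega'''(b)(r-b)_+^2\,db$ differs from $\phi_\omega(r)$ by a quadratic polynomial on $[-L,L]$. Also $\int_{-L}^L(r-b)_+^2db=(r+L)^3/3$. For $r=\omega\cdot w$, the cubic term is odd in $\omega$ and integrates to zero against $k+1$. Hence
$$\frac12\iint M\,(\omega\cdot w-b)_+^2\,db\,d\omega\equiv W(w).$$
Since $H((1+r)e_1)=\frac12(1+r)^2-\frac12r_+^2$ for $|r|\le2$, we obtain

$$
\iint L^2M\,H\Big(\big(1+\tfrac{\omega\cdot w-b}{L}\big)e_1\Big)db\,d\omega\equiv-W(w). \tag{5}
$$

There is a Peano curve onto $Q\times[-L,L]$ that is Hölder with exponent $1/(n+1)$ and maps Lebesgue measure to normalized volume [11]. Traverse it forward and backward, and shift the parameter cyclically so that it starts and ends at $(0,L)$. Now change time with density proportional to $M$ along the curve, so that its occupation measure becomes $L^2M\,db\,d\omega$. The inverse time change is Lipschitz because $M\ge1$.

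Along this curve set $B=L^{-1}\omega e_1^T$ and $a=(1-b/L)e_1$. This piece is Hölder with exponent $1/(n+1)$ and contributes the left side of (5).

*Correcting piece.* The first two pieces contribute $q-W$, with $q$ quadratic. For small $\mu$, independently of $w_0$, the polynomial $|w-w_0|^2/(2\mu)-q(w)$ has positive definite Hessian. It therefore equals $\frac12|B_3^Tw+a_3|^2-C_0$ for some $B_3,a_3,C_0$. Multiply $(B_3,a_3)$ by a triangular pulse of unit $L^2$ norm, low enough to avoid saturation for $|w|\le6R_0$. This proves (4).

**2) The transport problem.** Let $c(t)\ge0$ be a triangular pulse of height $\mu/(3R_0)$ on $[T_1+1,T]$, with $T$ chosen so that $\int c^2=\mu$. Then $\int c=\frac92R_0$. Define

$$
y=\int_IBu\,dt,\qquad y_0=\int_Ia\cdot u\,dt,\qquad w=w_0+\int_Icu\,dt,\qquad\ell=C_0-y\cdot w-y_0 .
$$

Every admissible control has $|w|<6R_0$.

To realize these outputs, place $2n+1$ equally spaced points $\theta_l$ on $\mathbb T^1$ and take $\nu=\pi/((2n+1)T)$. The arcs $[\theta_l-\nu T,\theta_l]$ are disjoint. Define $h^j(\theta_l-\nu(T-t))$ to be the $(l,j)$ entry of the matrix obtained by stacking $B(t)$, $a(t)^T$ and $c(t)\,\mathrm{id}$. Set $h^j=0$ off the arcs. Then $h^j$ is continuous, and the values $x_T(\theta_l)$ are the components of $(y,y_0,w-w_0)$.

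**3) Form of a step.** Let $|\mathcal P|\le1/2$, $t\in[t_k,t_{k+1})$ and $\tau=\tau(t)\doteq t-t_k$. The state $\Phi^{\bar u}_{t,T}(x^u_{t_k})$ has outputs

$$
\tilde y=\int_0^{t_k}B(s+\tau)u(s)\,ds+\int_t^TB\bar u\,ds,\qquad
\tilde w=w_0+\int_0^{t_k}c(s+\tau)u(s)\,ds+\int_t^Tc\bar u\,ds .
$$

Since $B(t)$ and $c(t)$ are never both nonzero, $\bar p_t$ is affine in each direction $h^j$. So for every $\varepsilon$, rule (2) reads $u(t)=\Pi(B(t)^T\tilde w+a(t)+c(t)\tilde y)$. Consequently,

$$
u(t)=\begin{cases}\Pi(B(t)^T\bar w+a(t)),&t\le T_1+1,\\ \Pi\big(c(t)Y(\tau(t))\big),&t>T_1+1,\end{cases}
\qquad Y(\tau)\doteq\int_0^{T_1}B(s+\tau)u(s)\,ds. \tag{6}
$$

The exact step is (6) with $\tau=0$. By (4),
$$Y(0)=\nabla\Psi(\bar w)=(\bar w-w_0)/\mu-\nabla W(\bar w).$$
Decrease $\mu$ so that $\mu\sup|\nabla W|\le R_0/2$. Then $|cY(0)|\le5/6$ whenever $|\bar w|\le R_0$.

For such $\bar w$, the exact step has $y=Y(0)$ and $w=w_0+\mu y=\bar w-\mu\nabla W(\bar w)$. Its cost is
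$$C_0-\Psi(\bar w)+y\cdot(\bar w-w_0)-\frac\mu2|y|^2=W(\bar w)-\frac\mu2|\nabla W(\bar w)|^2 .$$
This proves item 2.

For any control, the definition of $H$ and the Cauchy–Schwarz inequality give
$$\mathcal I[u]\ge C_0-\Psi(w)+\frac12\int_{T_1}^T|u|^2dt\ge C_0-\Psi(w)+\frac{|w-w_0|^2}{2\mu}=W(w).$$
At an extremal, the first inequality is an equality. So is the second, provided $\Pi(cy)=cy$. We have just checked this for $|w|\le R_0$. If $|w|>R_0$, then $\nabla W(w)=0$, so $\int c^2y=w-w_0=\int c\,\Pi(cy)$, which again forces $\Pi(cy)=cy$. This proves item 1.

**4) Sampling error.** The last two pieces of $B$ contribute $O(\tau^{1/(n+1)})$ to $Y(\tau)-Y(0)$. The oscillating piece contributes $J(\tau)\Lambda\bar w$, where

$$
J(\tau)=\int_0^1\big(\beta(s+\tau)-\beta(s)\big)\overline{\beta(s)}\,ds=\int_0^1|\beta(s)|^2\big(e^{\mathrm i(s^{-p}-(s+\tau)^{-p})}-1\big)ds+O(\tau).
$$

Put $\eta\doteq3/(p+1)<1/(n+1)$ and substitute $s=\tau^{1/(p+1)}r$. After division by $\tau^\eta$, the integrand is dominated by $\beta_0^2r^2\min\{2,pr^{-p-1}\}$. Therefore

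$$
\tau^{-\eta}J(\tau)\to\beta_0^2\int_0^\infty r^2\big(e^{\mathrm ipr^{-p-1}}-1\big)dr=C_1\lambda,
$$

where $C_1>0$ and
$$\lambda\doteq\int_0^\infty(e^{\mathrm ix}-1)x^{-1-\eta}dx=\Gamma(-\eta)e^{-\mathrm i\pi\eta/2}.$$
Since $\Gamma(-\eta)<0$, the real and imaginary parts of $\lambda$ have the required signs.

Thus $Y(\tau)=Y(0)+C_1\tau^\eta(\lambda\Lambda\bar w+o(1))$. On fine partitions the second projection in (6) is inactive. Integrating against $c^2$ gives the expansion in item 3, with
$$\delta=C_1\int c(t)^2\tau(t)^\eta dt\in\big(0,\;C_1\mu|\mathcal P|^\eta\big].$$
The sampled control tends uniformly to the exact one, which gives the assertion about costs.

**5) Piecewise-constant variant.** Let $h=T/N$ and $\underline t\doteq h\lfloor t/h\rfloor$. As in step 3,
$$u(t)=\Pi\big(B(\underline t)^T\bar w+a(\underline t)+c(\underline t)y\big),\qquad y=\int Bu\,dt .$$
Hence $y=\nabla\Psi(\bar w)+J_h\Lambda\bar w+O(h^{1/(n+1)})$, where $J_h\doteq\int_0^1\beta(t)\overline{(\beta(\underline t)-\beta(t))}\,dt$. Writing $t=\underline t+\varsigma h$ in each cell gives

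$$
J_h=\int_0^1\!\!\int_h^1|\beta(\underline s)|^2\big(e^{\mathrm i(\underline s^{-p}-(\underline s+\varsigma h)^{-p})}-1\big)ds\,d\varsigma+O(h).
$$

Here $s/2\le\underline s\le s$. The substitution $s=h^{1/(p+1)}r$ and dominated convergence yield $h^{-\eta}J_h\to C_1\lambda\int_0^1\varsigma^\eta d\varsigma$. Finally, $w[u]=w_0+(\mu+O(h))y$. Item 3 follows with $\delta=C_1\mu h^\eta/(1+\eta)$. ∎

### B. Proof of Proposition 2

Fix an integer $K\ge6/\vartheta$. Assouad's theorem [7] states that a doubling metric, raised to a power in $(0,1)$, admits a bi-Lipschitz embedding into some $\mathbb R^d$. Applied to the circle, it gives a $2\pi$-periodic curve $\gamma$ with $\gamma(0)=0$ and

$$
10\,|\varphi-\varphi'|^{1/24}\le|\gamma(\varphi)-\gamma(\varphi')|\le C|\varphi-\varphi'|^{1/24}, \tag{7}
$$

where distances between parameters are taken on the circle. Let $\Gamma$ be its image. For $r\le1$, an $r$-separated subset of $\Gamma$ has at most $Cr^{-24}$ points.

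**1) A function that is critical along $\Gamma$.** Set $P(\gamma(\varphi))\doteq\sin^2(\varphi/2)$. By (7), $|P(z)-P(z')|\le C|z-z'|^{24}$ on $\Gamma$. We extend $P$ to $\mathbb R^d$.

Let $r_l\doteq3^{-l}$, and let $Z_l$ be an ordered maximal $r_l$-separated subset of $\Gamma$. For $z\in Z_l$, rescale a fixed bump to obtain $0\le\psi_z\le1$, equal to $1$ within distance $2r_l$ of $z$ and to $0$ beyond $3r_l$. Define

$$
\phi_{l,z}\doteq\psi_z\prod_{z'<z}(1-\psi_{z'}),\qquad\omega_l\doteq\sum_z\phi_{l,z},\qquad P_l\doteq\sum_zP(z)\phi_{l,z}.
$$

Bounded overlap gives $|D^k\phi_{l,z}|\le C_kr_l^{-k}$. Moreover, $0\le P_l\le\omega_l\le1$, and $\omega_l=1$ on the $r_l$-neighborhood of $\Gamma$, which contains the support of $\omega_{l+1}$. Therefore

$$
d_l\doteq P_{l+1}-\omega_{l+1}P_l=\sum_{z,z'}\big(P(z')-P(z)\big)\phi_{l+1,z'}\phi_{l,z},\qquad|D^kd_l|\le C_kr_l^{24-k}.
$$

Put $P\doteq P_0+\sum_{l\ge0}d_l$. The partial sums are $\sum_{l'<l}(1-\omega_{l'+1})P_{l'}+P_l$. They lie in $[0,1]$, since $(1-\omega_{l'+1})\omega_{l'}=\omega_{l'}-\omega_{l'+1}$, and they converge on $\Gamma$ to the prescribed values.

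Within distance $r_l$ of $\Gamma$ we have $P=P_l+\sum_{l'\ge l}d_{l'}$. There $\sum_z\nabla\phi_{l,z}=0$, so $|\nabla P_l|\le Cr_l^{23}$. Hence

$$
0\le P\le1,\qquad|\nabla P(v)|\le C\operatorname{dist}(v,\Gamma)^{23}. \tag{8}
$$

**2) The screws.** For $j\ge1$ put
$$\rho_j\doteq2^{-j^2},\qquad\sigma_j\doteq\rho_j^2,\qquad q_j\doteq\rho_j^{-24}.$$
Then $\rho_{j+1}/\rho_j\to0$, but $\rho_{j+1}=\rho_j^{1+o(1)}$.

Convolve $\theta\mapsto\gamma(\theta/q_j)$ with a sufficiently narrow mollifier, independent of $j$, and subtract the value at $0$. By (7), the result $\gamma_j$ is $2\pi q_j$-periodic and satisfies

$$
\gamma_j(0)=0,\qquad|\gamma_j(\theta)-\gamma(\theta/q_j)|\le\rho_j,\qquad|\gamma_j^{(k)}|\le C_k\rho_j\quad(k\ge1).
$$

The points $\gamma_j(\theta+2\pi l)$, $0\le l<q_j$, are $8\rho_j$-separated. Take a smooth $\phi\ge0$ supported in $\{|v|\le2\}$, with $\phi(v)=|v|^2/2$ for $|v|\le1$. Set

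$$
F_j(\theta,v)\doteq\rho_j^{22.5}\sum_{l=0}^{q_j-1}\phi\Big(\frac{v-\gamma_j(\theta+2\pi l)}{\rho_j}\Big).
$$

This function is $2\pi$-periodic in $\theta$, and $|\partial_\theta^kD_v^{k'}F_j|\le C_{k,k'}\rho_j^{22.5-k'}$. Choose smooth cutoffs $0\le\chi_j\le1$ supported in $[\sigma_{j+1},\sigma_j]$ and equal to $1$ on $[2\sigma_{j+1},\sigma_j/2]$, with $|\chi_j^{(k)}|\le C_k\sigma_{j+1}^{-k}$.

For $(\zeta,v)\in\mathbb C\times\mathbb R^d$, write $\zeta=e^{-s+\mathrm i\theta}$ and define

$$
V\doteq\chi(\zeta,v)\Big[P(v)+c_0\Big(s_+^{12}+s_-^6\big(\Theta(\theta)+|v|^2\big)+\sum_j\chi_j(s)F_j(\theta,v)\Big)\Big].
$$

Here $\Theta\ge0$ is smooth and $2\pi$-periodic, and equals $\theta^2$ for $|\theta|\le1$. The smooth cutoff $0\le\chi\le1$ has compact support in $\{\zeta\ne0\}$ and equals $1$ when $|s|\le1$ and $\operatorname{dist}(v,\Gamma)\le3$. Choose $c_0>0$ so small that $0\le V\le1+1/K$.

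**3) Verification that $V\in\mathcal B$.** Let $\sigma\le\rho\le1$. Suppose $g$ is supported in the product of a fixed compact subset of $\mathbb C$ and a union of $Q$ balls of radius $O(\rho)$. Suppose also that
$$|\partial_\zeta^\beta\partial_v^{\beta'}g|\le E\sigma^{-|\beta|}\rho^{-|\beta'|}\quad\text{for }|\beta|\le5,\ |\beta'|\le d+3,$$
where all derivatives are real. Cauchy–Schwarz with the weight $(1+|\xi_\zeta|)^2(1+\rho|\xi_v|)^d$, followed by Plancherel's theorem, gives $\|\widehat g\|_{L^1}\le CE\sigma^{-2}Q^{1/2}$. Applying this also to the derivatives of order at most three, we get
$$\|g\|_{\mathcal B}\le CE\sigma^{-5}Q^{1/2}.$$

For $\chi d_l$ this bound is $Cr_l^{24-5-12}=Cr_l^7$. For $\chi\chi_jF_j$ it is $C\rho_j^{22.5}\rho_{j+1}^{-10}\rho_j^{-12}=\rho_j^{1/2-o(1)}$. Both series converge. The remaining terms are $C^5$ in $\zeta$ and smooth in $v$, so the bound applies with $\sigma=\rho=1$. Thus $V\in\mathcal B$.

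**4) Motion in one copy.** We may assume that $d$ is even. Consider (3) with $V$ in place of $W$, with $\Lambda=\mathrm{id}$, and with step $\mu'\doteq\mu/(K+1)$. Below, $o(\cdot)$ refers to $\delta+\sup_i|e^i|\to0$ and is uniform in $i$. A superscript $+$ marks the next iterate. Expanding $\log(\zeta^+/\zeta)$ in the regions considered below gives

$$
\begin{aligned}
s^+-s&=-\mu'e^{2s}V_s+\lambda_1\delta+o(\delta)+O(V_s^2+V_\theta^2),\\
\theta^+-\theta&=-\mu'e^{2s}V_\theta+\lambda_2\delta+o(\delta)+O(V_s^2+V_\theta^2),\\
v^+-v&=-\mu'\nabla_vV+O(\delta).
\end{aligned} \tag{9}
$$

Define $s_*$ by $12\mu'c_0s_*^{11}=\lambda_1\delta$. Call $\delta$ *good* if $4\sigma_{j+1}\le s_*\le\sigma_j/4$ for some $j$. Assume that $\delta$ is good, and write $\rho\doteq\rho_j$ and $z\doteq(\theta,v)$. Then

$$
\delta=\rho^{22+o(1)},\qquad\delta^{1/9}=o(s_*),\qquad s_*\le\rho^2. \tag{10}
$$

*Focusing.* Put $a\doteq-s$. Suppose $\delta^{1/9}\le a\le a_0$ and $|z|\le a^2$, where $a_0$ is a small constant independent of $\delta$. Here $V=P+c_0a^6|z|^2$, so $-V_s=6c_0a^5|z|^2$ dominates $V_s^2+V_\theta^2=O(a^{12}|z|^2)$. By (8), (9) and $\delta\le a^9$,

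$$
\lambda_1\delta/2\le a-a^+\le Ca^9,\qquad|z^+|\le(1-\mu'c_0a^6)a^2+Ca^9\le(a^+)^2 .
$$

So every orbit starting in the open set
$$\mathcal O_1\doteq\{a_0/4<a<a_0,\ |z|<a^2\}$$
reaches $\{0<a<\delta^{1/9},\ |z|\le a^2\}$. The set $\mathcal O_1$ contains the zero of $V$ given by $a=a_0/2$, $z=0$.

*Selection.* Now suppose $-\delta^{1/9}\le s\le\frac34s_*$ and $|z|\le\rho^{1.9}$. At most one screw is present at such a point, and its index $l$ is at least $j$. Both $F_l$ and $\nabla_vF_l$ vanish at $v=\gamma_l(\theta)$, and $|v-\gamma_l(\theta)|\le C\rho^{1.9}$. Hence

$$
|\nabla_vF_l|\le C\rho^{22.4},\qquad|\partial_\theta F_l|\le C\rho^{22.5},\qquad|\chi_l'F_l|\le C\rho_l^{20.5}\rho_{l+1}^{-2}\rho^{3.8}\le\rho^{22.3-o(1)}.
$$

By (10), these terms are $o(\delta)$, and so is $\nabla P$.

The term with $s_-^6$ increases $s$ and contracts $z$. Its derivatives are $O(\delta^{5/9})$, so their squares are $o(\delta)$. The term $s_+^{12}$ reduces $s^+-s$ by at most $\lambda_1\delta/4$. Consequently,
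$$\lambda_1\delta/2\le s^+-s=o(s_*),\qquad|z^+|\le|z|+C\delta .$$
After $O(s_*/\delta)$ steps, $s$ lies in $[\frac34s_*,s_*]$. During these steps $|z|=O(s_*)=O(\rho^2)$, so the assumed bound on $z$ persists.

*Transport.* The orbit has now entered the set
$$\mathcal T\doteq\{|s-s_*|\le s_*/2,\ |v-\gamma_j(\theta)|\le\rho\},$$
where $\theta$ is lifted to $\mathbb R$. Since $\delta$ is good, on $\mathcal T$ we have
$$V=P(v)+c_0s^{12}+\tfrac12c_0\rho^{20.5}|v-\gamma_j(\theta)|^2 .$$
There $V_s=O(\delta)$, $V_\theta=O(\rho^{22.5})$ and $\nabla P=O(\rho^{23})$. Thus (9) becomes

$$
\begin{gathered}
s^+-s=\lambda_1\delta\big(1-(s/s_*)^{11}+o(1)\big),\qquad\theta^+-\theta=(\lambda_2+o(1))\delta,\\
|v^+-\gamma_j(\theta^+)|\le(1-\mu'c_0\rho^{20.5})\rho+C\delta .
\end{gathered}
$$

As $\delta=o(s_*)$ and $\delta=o(\rho^{21.5})$, the set $\mathcal T$ is invariant. From then on, the phase $\varphi\doteq\theta/q_j$ satisfies

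$$
V=\sin^2(\varphi/2)+o(1),\qquad\varphi^+-\varphi=(\lambda_2+o(1))\,\delta/q_j. \tag{11}
$$

**5) Assembly.** Let $V$ be supported in the open ball of radius $R_1\ge1$, and put $R_2\doteq R_1+\sup|\nabla V|+1$. For every small $\delta$, good or not, the ball of radius $R_2$ is invariant for one copy. Indeed, a step from the ball of radius $R_1$ cannot leave it. Outside the smaller ball, $\nabla V=0$ and $|1+\delta\lambda|\le1-\lambda_1\delta/2$, so the norm decreases.

Take $n=K(d+2)$, write $w=(w_{(1)},\dots,w_{(K)})$, and set

$$
W(w)\doteq\frac{\tilde\chi(w)}{K+1}\sum_{l=1}^KV(w_{(l)}).
$$

Here $0\le\tilde\chi\le1$ is a product of smooth compactly supported cutoffs, each equal to $1$ near the closed ball of radius $R_2$. Each summand is a tensor product of $V$ with test functions, so $W\in\mathcal B$. Also $0\le W\le1$.

Choose $R_0$ so that the corresponding ball contains the support of $\tilde\chi$. Let $\mathcal O\doteq\mathcal O_1^K$, and let $w_0$ consist of $K$ copies of the zero found above. Let $\Lambda$ multiply the $l$th copy by $\kappa^l$, where $\kappa\doteq16^{-11}/K$.

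The $l$th copy now follows step 4 with parameter $\kappa^l\delta$, and the orbit stays in $\{|w|\le R_0\}$. A parameter fails to be good only if its $s_*$ lies in some interval $(\sigma_j/4,4\sigma_j)$. The $K$ values of $s_*$ differ pairwise by factors that are at least $16$ and are bounded independently of $\delta$. Since $\sigma_j/\sigma_{j+1}\to\infty$, at most one parameter is not good once $\delta$ is small.

Order the good copies from slowest to fastest. A smaller parameter has an equal or larger $q_j$. By (11), successive phase speeds therefore differ by a factor of at least $1/(2\kappa)$, and all speeds are $o(1)$.

Fix a target phase, either $0$ or $\pi$ modulo $2\pi$. The slowest phase crosses the $1/K$-neighborhood of the target infinitely often. During each complete crossing, the next phase makes more than two turns, so it also completes a crossing. By induction, all good phases are simultaneously within $1/K$ of the target at infinitely many iterations.

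At those iterations, the good copies have $V\le1/K$ for the target $0$, and $V\ge1-1/K$ for the target $\pi$. The remaining copy, if any, has $0\le V\le1+1/K$. Hence
$$\liminf W(w^i)\le\frac2{K+1}\le\frac\vartheta2,\qquad\limsup W(w^i)\ge\frac{K-2}{K+1}\ge1-\frac\vartheta2 .\qquad∎$$

### C. Proof of Theorem 2

Give $\mathcal U$ its compact metrizable weak\* topology.

**1) Continuity.** Let $u_n\to u$ in $\mathcal U$. By Gronwall's inequality, $\sup_r\|\Phi^{u_n}_{t,r}\mathrm x-\Phi^u_{t,r}\mathrm x\|$ is at most
$$C\sup_r\Big\|\int_t^rS_{r-s}G_s(\Phi^u_{t,s}\mathrm x)(u_n-u)\,ds\Big\| .$$
For each $r$ the integral tends to zero, by approximation of its kernel with simple functions. The kernels form a compact subset of $L^1$, so the convergence is uniform in $r$. In particular, the trajectories $x^u$ form a compact subset of $C(I;X)$.

The map $\Phi^u_{t,T}(\mathrm x)$ is uniformly Lipschitz in $\mathrm x$. For $t\le t'$,
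$$\|\Phi^u_{t,T}\mathrm x-\Phi^u_{t',T}\mathrm x\|\le C\|S_{t'-t}\mathrm x-\mathrm x\|+C(1+\|\mathrm x\|)(t'-t).$$
It is therefore jointly continuous in $(u,t,\mathrm x)$.

Since $Df$ and $DG$ are bounded and Lipschitz, Gronwall's inequality bounds the first-order Taylor remainder of $\Phi^u_{t,T}$ by a uniform constant times the square of the increment; see [1, proof of Lemma 1]. So $D\Phi^u_{t,T}(\mathrm x)h^j$ is a uniform limit of continuous difference quotients. Hence $(\bar u,t,\mathrm x)\mapsto D\bar p_t(\mathrm x)h^j$ is jointly continuous.

**2) One step.** The quotient in (2) equals $\int_0^1D\bar p_t(x^u_{t_k}+r\varepsilon h^j)h^j\,dr$. By step 1 and uniform continuity on compact sets,

$$
u(t)=\Pi\big(-\alpha^{-1}(\sigma_t^{\bar u}(x^u_t)+e(t))\big),\qquad\|e\|_\infty\le\omega, \tag{12}
$$

where $\omega\to0$ as $|\mathcal P|,\varepsilon\to0$, uniformly in $\bar u$. The projection inequality gives $(\alpha u+\sigma^{\bar u}_t(x_t^u)+e)\cdot(u-\bar u)\le0$. Inserting this into (1) and using Young's inequality, we obtain

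$$
\mathcal I[u]-\mathcal I[\bar u]\le-\frac\alpha4\|u-\bar u\|_{L^2}^2+\frac{T\omega^2}\alpha. \tag{13}
$$

**3) Level crossings.** Suppose the upper limit in the theorem is positive. Since $\mathcal I$ is bounded, we can choose runs with $|\mathcal P|,\varepsilon\to0$ whose earlier costs tend to $a$ and whose later costs tend to $b$, where $b-a$ equals that upper limit.

Fix $c\in(a,b)$. All but finitely many runs contain a step $\bar u_n\mapsto u_n$ with $\mathcal I[\bar u_n]\le c<\mathcal I[u_n]$. By (13), $\|u_n-\bar u_n\|_{L^2}\to0$. Along a subsequence, both controls have a common weak\* limit $u$.

By (12) and step 1, $u_n(t)\to\Pi(-\alpha^{-1}\sigma^u_t(x^u_t))$ a.e. Thus $u$ is an extremal, both sequences converge in $L^2$, and $\mathcal I[u]=c$. It follows that $(a,b)\subset\mathcal C$, so $b-a\le\Delta$. ∎

### D. Proof of Corollary 1

It suffices to show that $\mathcal C$ is finite. In case 1, every extremal is a minimizer. In case 2, the extremals are critical points of a quadratic functional. Its gradient vanishes on the segment joining any two of them, so their costs agree.

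In case 3, define the $C^1$ functions

$$
\Psi(\mathrm p)\doteq\int_I\max_{\mathrm u\in U}\Big(-\mathrm p\cdot S_{T-t}G\mathrm u-\frac\alpha2|\mathrm u|^2\Big)dt,\qquad
\mathcal L(\mathrm z,\mathrm p)\doteq\ell(\mathrm z)-\mathrm p\cdot(\mathrm z-S_Tx_0)-\Psi(\mathrm p).
$$

For an extremal $u$, put $\mathrm z=x_T^u$ and $\mathrm p=\nabla\ell(\mathrm z)$. The maximum is then attained at $u(t)$, so $\nabla\Psi(\mathrm p)=S_Tx_0-\mathrm z$. Hence $(\mathrm z,\mathrm p)$ is a critical point of $\mathcal L$ with value $\mathcal I[u]$. All these points lie in one ball.

On that ball, the integrand of $\Psi$ is bounded, nonnegative and globally subanalytic. Parameter integrals of such functions are definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [12], so $\mathcal L$ is definable there. Its critical set is therefore a finite union of connected $C^1$ cells [13], and $\mathcal L$ is constant on each. ∎

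## References

[1] R. Chertovskih, N. Pogodaev, M. Staritsyn, and A. P. Aguiar, "Exact cost-increment formula for optimal control of semilinear evolution equations," arXiv:2603.16383, 2026.

[2] V. A. Srochko and E. V. Aksenyushkina, "Linear-quadratic problem of optimal control: justification and convergence of nonlocal methods," *Bull. Irkutsk State Univ. Ser. Math.*, vol. 6, no. 1, pp. 89–100, 2013.

[3] V. B. Tadić and A. Doucet, "Asymptotic bias of stochastic gradient search," *Ann. Appl. Probab.*, vol. 27, 2017; arXiv:1709.00291.

[4] H. Whitney, "A function not constant on a connected set of critical points," *Duke Math. J.*, vol. 1, 1935.

[5] M. Hurley, "Chain recurrence, semiflows, and gradients," *J. Dynam. Differential Equations*, vol. 7, 1995.

[6] R. Ríos-Zertuche, "Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions," arXiv:2007.11699, 2020.

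[7] P. Assouad, "Plongements lipschitziens dans $\mathbb R^n$," *Bull. Soc. Math. France*, vol. 111, 1983.

[8] P. Hajłasz, "Whitney's example by way of Assouad's embedding," *Proc. Amer. Math. Soc.*, vol. 131, 2003.

[9] J. M. Klusowski and A. R. Barron, "Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls," *IEEE Trans. Inform. Theory*, vol. 64, 2018.

[10] M. Benaïm, "Dynamics of stochastic approximation algorithms," in *Séminaire de Probabilités XXXIII*, Springer, 1999.

[11] S. C. Milne, "Peano curves and smoothness of functions," *Adv. Math.*, vol. 35, 1980.

[12] G. Comte, J.-M. Lion, and J.-P. Rolin, "Nature log-analytique du volume des sous-analytiques," *Illinois J. Math.*, vol. 44, 2000.

[13] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, vol. 84, 1996.
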